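# Robust Inference with High-Dimensional Instruments under Unknown Interference

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study instrumental variable (IV) inference when each unit's error may depend, in an unknown and arbitrary way, on the instruments of up to $d$ other units. With one instrument, this can invalidate the usual tests already when $d=1$. We show that many instruments remove the problem. With $K$ comparably scaled instruments and $N$ observations, the self-normalized test of Feng, Jaidee and Wang (2025) keeps its standard normal null limit whenever $d=o(\sqrt{\min\{K,N\}})$. Its jackknife version keeps both its size and its local power, and also covers judge designs. Neither the network nor $d$ has to be known or estimated. Under many weak instruments, jackknife IV intervals that ignore the network have asymptotically exact coverage for a weighted average of direct effects. The threshold is sharp: when $K=O(N)$ and $d$ is of order $\sqrt K$, no test can keep this power and control size.

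## 1 Introduction

Many instruments and spillovers often occur together. In a judge design, a defendant's outcome may depend on the judges assigned to co-defendants and relatives. In an examiner design, a firm's growth may depend on the examiners who handled its competitors' patents. The instruments are assigned independently across units, but each outcome responds to several assignments, and the researcher rarely observes which ones.

Feng, Jaidee and Wang (2025), henceforth FJW, show that independently drawn instruments permit a test that is robust to weak identification, to $K>N$, and to general network dependence among the errors. They require the whole error vector to be independent of the whole instrument matrix. The network may therefore transmit shocks, but not the effects of treatments. If $x_j$ affects $y_i$, then $\varepsilon_i$ depends on $z_j$ and the requirement fails.

With few instruments this failure matters. Take one instrument $z_i=\pm1$, match the units in pairs, and let each unit's error equal its partner's instrument. Every $z_i$ is independent of $\varepsilon_i$, yet $\sum_i z_i\varepsilon_i$ has variance $2N$, and the Anderson–Rubin (AR) statistic converges to $2\chi^2_1$.

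This paper shows that high-dimensional instruments give protection against such interference, and determines how much. Let $d$ be the maximal degree of the unobserved network.

1. If $d=o(\sqrt{\min\{K,N\}})$, the FJW test is valid without modification. The spillovers may be nonlinear, discontinuous and of order one. A jackknife version has the same null limit and the same local power formula as without interference.
2. If also $\sqrt K\ll\mu^2\ll K/d$, where $\mu^2$ is the concentration parameter, a jackknife IV estimator is asymptotically normal with a standard error that ignores the network. Treatment effects may be heterogeneous.
3. The order $\sqrt K$ cannot be improved by any test when $(\log N)^2\ll K=O(N)$, which includes the regime of FJW. When $K\gg N$, the order $\sqrt N$ cannot be improved for the jackknife statistic.

**Literature Review.** Jackknife methods for many instruments and independent observations are developed by Angrist, Imbens and Krueger (1999), Chao et al. (2012), Crudu, Mellace and Sándor (2021), Mikusheva and Sun (2022) and Dovì, Kock and Mavroeidis (2024). Yap (2024) allows heterogeneous effects. Ligtenberg (2023) and Huo, Wu and Guo (2026) handle known clusters by deleting the within-cluster terms. We delete no such terms, because we do not know which they are. Randomization tests (Imbens and Rosenbaum, 2005) allow arbitrary error dependence, but their sharp null excludes interference.

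For a binary treatment, Sävje, Aronow and Hudgens (2021) prove consistency of standard estimators under unknown interference. They also show that conventional variance estimators can fail, and repair them by inflation factors that depend on the amount of interference. Chin (2018) proves asymptotic normality, with an additional variance term, for dependency graphs of degree $o(N^{1/4})$, or $o(N^{1/3})$ under a different set of conditions. The corresponding degree here can be of order $d^2$, which need only be $o(N)$ when $K\asymp N$. Hoshino and Yanagi (2024) study IV inference with an observed network, and Owusu and Avila Márquez (2026) study identification under interference. To our knowledge, it has not been shown before that many instruments make a correction for interference unnecessary.

The jackknife statistic below has the form of the statistic of Chen and Qin (2010). Limit theory for degenerate U-statistics is due to Hall (1984) and de Jong (1987) under independence, and Liu (2024) treats cross-sectional dependence. Our proof combines the characteristic function method of Tikhomirov (1980) with covariance bounds that exploit the dimension of the instruments. The lower bound combines Le Cam's mixture argument, used for a different interference problem by Gao et al. (2026), with the parity strategy from hat-guessing games (Butler et al., 2008).

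Section 2 gives the model and the limit theory. Section 3 proves sharpness, and Section 4 concludes. All proofs are in the Appendix.

## 2 Model and Test Statistic

Consider
$$y_i=x_i\beta+\varepsilon_i,\qquad x_i=z_i'\pi+v_i,\qquad i\in[N],\tag{1}$$
where the $z_i\in\mathbb R^K$ are i.i.d. with mean zero and covariance matrix $\Sigma$. We test $H_0:\beta=\beta_0$. Stack the data as $Y,X,Z$, and put $Y^*=Y-X\beta_0$ and $\tau=\{\operatorname{tr}(\Sigma^2)\}^{1/2}$. The FJW statistic is
$$Q_N=\frac1{\sqrt2\,\tau}\left(\frac{Y^{*\prime}ZZ'Y^*}{Y^{*\prime}Y^*}-\frac{\operatorname{tr}(ZZ')}{N}\right).$$
For $A,B\in\mathbb R^N$, define
$$U(A,B)=\sum_{i\ne j}z_i'z_jA_iB_j,\qquad D(A,B)=\Big\{\sum_{i<j}(z_i'z_j)^2(A_iB_j+A_jB_i)^2\Big\}^{1/2}.$$
The jackknife version of $Q_N$ is $J_N=U(Y^*,Y^*)/D(Y^*,Y^*)$. Both tests reject above $c_\alpha$, the upper $\alpha$ quantile of $\mathcal N(0,1)$.

The units are linked by an unobserved, nonrandom, undirected graph. Let $\mathcal N_i$ be the set of neighbors of $i$, so that $i\notin\mathcal N_i$, and let $d\ge1$ bound every $|\mathcal N_i|$. All randomness other than $Z$ is collected in a random element $\omega$, which is independent of $Z$ and otherwise unrestricted. Everything may depend on $N$ except the constants $c,C,q,R$ below. The effective number of instruments is
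$$K_*=\operatorname{tr}(\Sigma^2)/\lambda_{\max}(\Sigma)^2 .$$

The following calculation explains the role of $K_*$. Suppose that $\varepsilon_i$ is a function of $\omega$ and $z_{\mathcal N_i}=(z_j)_{j\in\mathcal N_i}$, and let $\mathbb E_i$ integrate over $z_i$ alone. Then
$$\mathbb E(Z'\varepsilon\varepsilon'Z)=\Big(\sum_i\mathbb E\varepsilon_i^2\Big)\Sigma+\sum_i\sum_{j\in\mathcal N_i}\mathbb E\big[\mathbb E_i(z_i\varepsilon_j)\,\mathbb E_j(z_j\varepsilon_i)'\big].$$
A scalar error cannot be strongly correlated with many instruments at once: $|\mathbb E_i(z_i\varepsilon_j)|^2\le\lambda_{\max}(\Sigma)\mathbb E_i\varepsilon_j^2$. The second term therefore has trace norm $O(Nd\lambda_{\max}(\Sigma))$, while $U$ fluctuates on the scale $N\tau$. The ratio is $d/\sqrt{K_*}$. This controls the mean of the statistic. The main work is to control its entire distribution at the same threshold.

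**Assumption 1 (Asymptotic regime).** $d^2/\min\{N,K_*\}\to0$.

In the regime of FJW, $K\asymp N$ and $\lambda_{\max}(\Sigma)=O(1)$. If the instruments have variances bounded away from zero, then $K_*\asymp K$, and the assumption reads $d=o(\sqrt K)$.

**Assumption 2 (Instruments).** One of the following holds.

(a) $z_i=\Sigma^{1/2}f_i$, where the entries of $f_i$ are i.i.d. with mean zero, variance one and fourth moment at most $C$.

(b) $z_1'\Sigma z_1\le C\tau^2$ almost surely, and $\mathbb E(z_1'z_2)^4\le CN\tau^4$.

Case (a) is the FJW design. Case (b) covers centered judge dummies with assignment probabilities of order $1/K$ and $K=O(N)$. There $\tau^2$, $\lambda_{\max}(\Sigma)$ and $\mathbb E(z_1'z_2)^4$ are all of order $1/K$, so $K_*\asymp K$.

**Assumption 3 (Errors).** $\varepsilon_i=\Xi(i,z_{\mathcal N_i},\omega)$ for an unknown measurable function $\Xi$, and $\mathbb P(\varepsilon'\varepsilon\ge cN)\to1$ for some $c>0$. In case (a), $\mathbb E|\varepsilon_i|^q\le C$ for some $q>8$. In case (b), $|\varepsilon_i|\le C$.

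Through $\omega$, the errors can have any dependence, including dependence between units that are not linked. Apart from the moment and nondegeneracy conditions, the FJW error structure is the case of an empty graph.

**Theorem 1 (Null distribution).** *Under Assumptions 1–3 and $H_0$, $J_N\xrightarrow{d}\mathcal N(0,1)$. In case (a), also $Q_N\xrightarrow{d}\mathcal N(0,1)$.*

**Corollary 1 (Feasible statistic).** *In case (a), the limit of $Q_N$ is unchanged when $\tau^2$ is replaced by $\hat\tau^2=\sum_{i\ne j}(z_i'z_j)^2/\{N(N-1)\}$.*

For power and estimation, a variable must be allowed to depend on its own instrument. Call $A\in\mathbb R^N$ *local* if
$$A_i=\sum_{r=1}^Rh_{ir}(z_i,\omega)\,e_{ir}(z_{\mathcal N_i},\omega).\tag{2}$$
In case (a) we require $\mathbb E(|h_{ir}|^q\mid\omega)\le C$ and $\mathbb E|e_{ir}|^q\le C$ for some $q>8$. In case (b) we require $|h_{ir}|,|e_{ir}|\le C$. Put
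$$m(A)=\sum_i\mathbb E(z_iA_i\mid\omega).$$
Call the pair $(A,B)$ *nondegenerate* if $\mathbb P\{D(A,B)\ge cN\tau\}\to1$ for some $c>0$.

**Theorem 2 (General expansion).** *Let Assumptions 1 and 2 hold, and let $A$ and $B$ be local. Then*
$$U(A,B)=m(A)'m(B)+U^\circ+O_{\mathbb P}\Big(\sqrt{Nd\lambda_{\max}(\Sigma)}\,\{|m(A)|+|m(B)|\}\Big),$$
*where $U^\circ$ and $D(A,B)$ are $O_{\mathbb P}(N\tau)$. If $(A,B)$ is nondegenerate, then $U^\circ/D(A,B)\xrightarrow{d}\mathcal N(0,1)$.*

**Corollary 2 (Power).** *Let Assumptions 1–3 hold. Let $v_i$ be a function of $(z_{\mathcal N_i},\omega)$, and let $v_i$ and $z_i'\pi$ obey the moment or boundedness condition imposed on $\varepsilon_i$. Suppose that $\Delta=\beta-\beta_0$ is bounded and $(Y^*,Y^*)$ is nondegenerate. If $N\Delta^2\pi'\Sigma^2\pi/\tau$ is bounded, then*
$$J_N-\varpi_N\xrightarrow{d}\mathcal N(0,1),\qquad\varpi_N=\frac{N^2\Delta^2\pi'\Sigma^2\pi}{D(Y^*,Y^*)}.$$
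*If it tends to infinity, then $J_N\xrightarrow{p}\infty$. When $\Delta\to0$, nondegeneracy is automatic and $D(Y^*,Y^*)=\sqrt2\,\tau\,\varepsilon'\varepsilon\,\{1+o_{\mathbb P}(1)\}$.*

Thus local power depends on the spillovers only through $\varepsilon'\varepsilon/N$. The next result does not use the linear model (1). Define
$$\hat\beta=\frac{U(Y,X)}{U(X,X)},\qquad\widehat{\mathrm{se}}=\frac{D(Y-X\hat\beta,X)}{|U(X,X)|},\qquad\beta_N=\frac{m(X)'m(Y)}{|m(X)|^2}.$$

**Corollary 3 (Estimation).** *Let Assumptions 1 and 2 hold. Let $X$ and $Y$ be local, $|\beta_N|\le C$, and $(Y-X\beta_N,X)$ nondegenerate. If*
$$\frac{|m(X)|^2}{N\tau}\xrightarrow{p}\infty\quad\text{and}\quad\frac d{\sqrt{K_*}}\cdot\frac{|m(X)|^2+|m(Y)|^2}{N\tau}\xrightarrow{p}0,$$
*then $\hat\beta-\beta_N\xrightarrow{p}0$ and $(\hat\beta-\beta_N)/\widehat{\mathrm{se}}\xrightarrow{d}\mathcal N(0,1)$.*

We make three comments. First, in model (1) with $\Sigma=I_K$ and $\mu^2=N\pi'\pi$, we have $\beta_N=\beta$, and the rate conditions are $\sqrt K\ll\mu^2\ll K/d$.

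Second, let $x_i=x_i(z_i,\omega)$ be binary and $y_i=y_i(x_i,z_{\mathcal N_i},\omega)$. Then (2) holds for $Y$ with $R=2$, whatever the potential outcomes are, and
$$\beta_N=\sum_i\frac{m(X)'\mathbb E(z_ix_i\mid\omega)}{|m(X)|^2}\;\mathbb E\{y_i(1,z_{\mathcal N_i},\omega)-y_i(0,z_{\mathcal N_i},\omega)\mid\omega\}.$$
This is a weighted version of the expected direct effect of Sävje, Aronow and Hudgens (2021). The weights sum to one. With equally likely judges, they are nonnegative if each unit's treatment covaries nonnegatively with judge leniency.

Third, the network need only be approximately sparse. Adding a remainder of squared Euclidean norm $o_{\mathbb P}(1/N)$ to $A$ or $B$ changes $U$ and $D$ by $o_{\mathbb P}(N\tau)$. This follows from the Cauchy–Schwarz inequality and $\sum_{i\neq j}(z_i'z_j)^2=O_{\mathbb P}(N^2\tau^2)$. Spillovers that decay geometrically on a lattice can therefore be cut off at a radius of order $\log N$.

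## 3 Sharpness of the Threshold

Suppose that some $\pi_0$ satisfies $\Sigma\pi_0=\lambda_{\max}(\Sigma)\pi_0$ and $t_i:=z_i'\pi_0\in\{-1,1\}$. This holds when the entries of $z_i$ are independent fair signs. It also holds for an even number of equally likely judges, with $t_i$ indicating the lenient half. Fix $a>0$ and let $x_i=at_i+v_i$, where the $v_i$ are independent fair signs. The concentration parameter is $\mu^2=Na^2$.

Let $\mathcal P_0(d)$ be the set of laws with this first stage, $\beta=\beta_0$, and $\varepsilon_i=\Xi(i,z_{\mathcal N_i},\omega)\in\{-1,1\}$ for some graph of degree at most $d$. These laws satisfy Assumption 3.

For $|\delta|\le1$, let $P_\delta$ be the law with $y_i=x_i\beta_0+\kappa_it_i$, where the $\kappa_i$ are i.i.d. signs with mean $\delta$, independent of $(Z,v)$. This is model (1) with
$$\beta=\beta_0+\delta/a,\qquad\varepsilon_i=(\kappa_i-\delta)t_i-(\delta/a)v_i.$$
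Under $P_\delta$ there is no interference. The observations are i.i.d., and the errors are conditionally centered and homoskedastic.

**Theorem 3 (Impossibility).** *Let $L=\lceil2N/d\rceil$. Let $\bar P$ be the mixture of the laws $P_\delta$ in which $\delta$ is the mean of $L$ independent fair signs.*

*(i) For every $N$, $K$, $a$ and every test $\phi$,*
$$\mathbb E_{\bar P}\,\phi\le\sup_{P\in\mathcal P_0(d)}\mathbb E_P\,\phi+Le^{-d/6}.$$

*(ii) Let Assumption 2 hold with $K_*=O(N)$ and $K_*/(\log N)^2\to\infty$. If $d/\sqrt{K_*}\to b\in(0,\infty)$, then, with $G\sim\mathcal N(0,1)$,*
$$\bar P(J_N>c_\alpha)\to\mathbb E\,\Phi\big(bG^2/\sqrt8-c_\alpha\big)>\alpha.$$
*Hence any test that is at least as powerful as $J_N$ against the laws $P_\delta$, up to a uniform $o(1)$, has asymptotic size above $\alpha$ on $\mathcal P_0(d)$. If $d/\sqrt{K_*}\to\infty$, the size of such a test tends to one.*

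In this regime, robustness to unknown interference is therefore available at no loss of power relative to $J_N$ if and only if $d=o(\sqrt{K_*})$.

Part (i) also bounds the length of confidence sets. Let $\log N\ll d\ll N$, and take a confidence set of level $1-\alpha$ on $\mathcal P_0(d)$ and on the laws $P_\delta$. With $\bar P$-probability at least $1-2\alpha-o(1)$, it contains both $\beta_0$ and $\beta_0+\delta/a$. The distance between these points is of order $\sqrt{d/\mu^2}$. The interval in Corollary 3 has length of order $\sqrt K/\mu^2$, so its upper limit $K/d$ on $\mu^2$ is of the right order.

The other half of Assumption 1 is needed when instruments greatly outnumber observations.

**Proposition 1.** *Let $z_i\sim\mathcal N(0,I_K)$, $K/N\to\infty$ and $d/\sqrt N\to\infty$. Over errors in $\{-1,1\}$ that satisfy Assumption 3, the largest null rejection probability of $J_N$ has lower limit at least $1/2$.*

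## 4 Conclusion

With independently assigned instruments, quadratic IV statistics tolerate arbitrary interference of degree $o(\sqrt{\min\{N,K_*\}})$, on top of arbitrary dependence among the errors. In the proportional regime this is the exact limit for any test with the same power. Like FJW, we take the instruments to be centered and include no estimated controls. For $K\gg N$, we have not determined whether a different statistic could tolerate degrees between $\sqrt N$ and $\sqrt K$.

## A Technical details

Through Section A.3, rescale the instruments so that $\tau=1$, and write $\lambda=\lambda_{\max}(\Sigma)=K_*^{-1/2}$. Assumption 1 says that $d\lambda\to0$ and $d^2/N\to0$, and we take both to be at most one. The constant $C$ may change from line to line. We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|_p$ for the $L^p$ norm. A variable is *free of* $z_i$ if it does not depend on $z_i$. Put $\mathcal O_i=\mathcal N_i\cup\{i\}$, and let
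$$\mathcal F=\{\{i,j\}:\mathcal O_i\cap\mathcal O_j=\emptyset\}$$
be the set of pairs at graph distance at least three. At most $Nd^2$ pairs lie outside $\mathcal F$.

In case (a), the moment formulas for linear and quadratic forms give $\mathbb E(x'z_1)^4\le C(x'\Sigma x)^2$ and $\operatorname{Var}(z_1'\Sigma z_1)\le C\operatorname{tr}\Sigma^4\le C\lambda^2$. Hence $\mathbb E(z_1'z_2)^4\le C$. In both cases, therefore,
$$\|z_1'\Sigma z_1\|_2\le C,\qquad\mathbb E(z_1'z_2)^4\le CN.\tag{A.1}$$

Call a family of vectors $\zeta_i=\zeta_i(z_i,\omega)\in\mathbb R^K$ *admissible* if $\mathbb E_i\zeta_i=0$ and $\mathbb E_i\zeta_i\zeta_i'\preceq\Sigma$. Call $a_i$ a *neighbor function* if it is a function of $(z_{\mathcal N_i},\omega)$. For admissible $\zeta,\eta$, any random vector $\varphi$, and $i\ne j$,
$$|\mathbb E_i(\zeta_i\varphi')|^2\le\lambda\,\mathbb E_i|\varphi|^2,\qquad\mathbb E_i\mathbb E_j(\zeta_i'\eta_j)^2\le\operatorname{tr}\Sigma^2=1.\tag{A.2}$$
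The first bound is the Cauchy–Schwarz inequality, applied to each coordinate of $\varphi$.

Next let $j,k,l$ be distinct and let $\zeta,\tilde\zeta,\eta,\tilde\eta$ be admissible. If the scalar $\varphi$ is free of $(z_k,z_l)$ and the scalar $\tilde\varphi$ is free of $(z_k,z_j)$, then
$$\mathbb E\big[(\zeta_k'\eta_l)\varphi\,(\tilde\zeta_k'\tilde\eta_j)\tilde\varphi\big]=\mathbb E\big[\mathbb E_l(\eta_l\tilde\varphi)'\,\mathbb E_k(\zeta_k\tilde\zeta_k')\,\mathbb E_j(\tilde\eta_j\varphi)\big].\tag{A.3}$$
This is at most $\lambda^2\|\varphi\|_2\|\tilde\varphi\|_2$ in absolute value, and it is zero if $\tilde\varphi$ is free of $z_l$. Consequently, if $k\notin S$ and each $\varphi_l$, $l\in S$, is free of $(z_k,z_l)$, then
$$\Big\|\sum_{l\in S}(\zeta_k'\eta_l)\varphi_l\Big\|_2^2\le(1+|S|\lambda^2)\sum_{l\in S}\|\varphi_l\|_2^2.\tag{A.4}$$
Summing over coordinates extends (A.4) to vectors $\varphi_l$.

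The first lemma records two consequences of standard inequalities.

**Lemma 1.** *(a) Suppose that $\mathbb E_iF_i=0$, and that $F_i$ is a sum of square-integrable terms, each depending on $\omega$ and on at most $k$ of the $z_j$. Then $\|\sum_iF_i\|_2^2\le k\sum_i\|F_i\|_2^2$.*

*(b) If each vector $F_i$ is a function of $(z_{\mathcal O_i},\omega)$, then $\|\sum_i\{F_i-\mathbb E(F_i\mid\omega)\}\|_4^2\le Cd\sum_i\|F_i\|_4^2$.*

*Proof.* (a) Take the Hoeffding decomposition $F_i=\sum_SF_{i,S}$ given $\omega$. A component vanishes unless $i\in S$ and $|S|\le k$. By orthogonality,
$$\Big\|\sum_iF_i\Big\|_2^2=\sum_S\Big\|\sum_{i\in S}F_{i,S}\Big\|_2^2\le k\sum_{i,S}\|F_{i,S}\|_2^2.$$

(b) Let $\partial_k$ denote martingale differences along $\sigma(\omega,z_1,\dots,z_k)$. Since $\partial_kF_i=0$ unless $i\in\mathcal O_k$,
$$\sum_k\Big|\partial_k\sum_iF_i\Big|^2\le(d+1)\sum_i\sum_k|\partial_kF_i|^2.$$
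Take $L^2$ norms. For a Hilbert-valued martingale started at zero, the $L^4$ norms of its terminal value and of its square function agree up to a factor of three (Burkholder, 1988). Apply this on both sides. ∎

**Lemma 2 (Unlinked pairs).** *Let $\zeta,\eta$ be admissible, and let $a_i,b_i$ be vector-valued neighbor functions with $\|a_i\|_4,\|b_i\|_4\le1$. For any set $\mathcal E$ of ordered pairs of distinct, nonadjacent units,*
$$\Big\|\sum_{(i,j)\in\mathcal E}(\zeta_i'\eta_j)(a_i'b_j)\Big\|_2^2\le C\sum_{(i,j)\in\mathcal E}\big(1+|\mathcal N_i\cap\mathcal N_j|\big).$$

*Proof.* Write $g_{ij}=\zeta_i'\eta_j$ and $\varphi_{ij}=a_i'b_j$. Then $\varphi_{ij}$ is free of $(z_i,z_j)$ and $\|\varphi_{ij}\|_2\le1$. Expand the square.

Products of two terms with the same two indices contribute at most $2|\mathcal E|$. If two terms share one index, (A.3) bounds their expected product by $\lambda^2$, and the product has mean zero unless the other two indices are adjacent. These products contribute at most $4d\lambda^2|\mathcal E|$.

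For disjoint pairs $(i,j)$ and $(k,l)$, the factor $g_{ij}\varphi_{kl}$ is free of $(z_k,z_l)$, and $g_{kl}\varphi_{ij}$ is free of $(z_i,z_j)$. Thus
$$\mathbb E(g_{ij}\varphi_{ij}g_{kl}\varphi_{kl})=\mathbb E(\rho_{kl|ij}\,\rho_{ij|kl}),\qquad\rho_{kl|ij}=\mathbb E_k\mathbb E_l(g_{kl}\varphi_{ij}).$$
This vanishes unless each of the four units is adjacent to a member of the other pair. That condition is symmetric in the two pairs, so it suffices to bound the sum of $\|\rho_{kl|ij}\|_2^2$ over the quadruples that satisfy it. Fix $(i,j)$.

Suppose that neither $k$ nor $l$ lies in $\mathcal N_i\cap\mathcal N_j$. Then one of them, say $k$, lies in $\mathcal N_i\setminus\mathcal N_j$, and the other lies in $\mathcal N_j\setminus\mathcal N_i$. In this case $\rho_{kl|ij}$ is the Frobenius inner product of $\mathbb E_k(\zeta_ka_i')$ and $\mathbb E_l(\eta_lb_j')$. By (A.2), $\|\rho_{kl|ij}\|_2\le\lambda$. There are at most $2d^2$ such pairs $(k,l)$, and they contribute at most $2d^2\lambda^2\le2$.

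Suppose instead that $k\in\mathcal N_i\cap\mathcal N_j$; the case of $l$ is symmetric. Let $s=\sum_l\|\rho_{kl|ij}\|_2^2$, where $l$ runs over $(\mathcal N_i\cup\mathcal N_j)\setminus\{k\}$. Since $\rho_{kl|ij}$ is free of $(z_k,z_l)$, (A.4) gives
$$s=\mathbb E\Big[\varphi_{ij}\sum_lg_{kl}\rho_{kl|ij}\Big]\le\{(1+2d\lambda^2)s\}^{1/2}.$$
Hence $s\le3$, so each common neighbor of $i$ and $j$ contributes a bounded amount. ∎

**Lemma 3 (Linked pairs).** *Let $\zeta_i=z_ih_i-\mathbb E_i(z_ih_i)$, where $h_i=h_i(z_i,\omega)$ and $|h_i|\le1$. Let $\eta$ be admissible, and let $a_i,b_i$ be scalar neighbor functions with $|a_i|\le1$ and $\|b_i\|_4\le1$. Then*
$$\Big\|\sum_i\sum_{j\in\mathcal N_i}(\zeta_i'\eta_j)a_ib_j\Big\|_2\le C\big(d\sqrt N+Nd\lambda\big).$$

*Proof.* The family $\zeta$ is admissible. Put $F_i=\sum_{j\in\mathcal N_i}(\zeta_i'\eta_j)b_j$, so that $\mathbb E_iF_i=\sum_{j\in\mathcal N_i}\eta_j'\mathbb E_i(\zeta_ib_j)$. The vector $\mathbb E_i(\zeta_ib_j)$ is free of $z_j$, so by (A.2) each summand has $L^2$ norm at most $\lambda$. Hence $\|\sum_ia_i\mathbb E_iF_i\|_2\le Nd\lambda$. By Lemma 1(a),
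$$\Big\|\sum_ia_i(F_i-\mathbb E_iF_i)\Big\|_2^2\le(2d+2)\sum_i\|F_i\|_2^2.$$
It remains to show that $\sum_i\|F_i\|_2^2\le CNd$.

Each diagonal term of $\|F_i\|_2^2$ is at most $\mathbb E(\zeta_i'\Sigma\zeta_i\,b_j^2)\le C$. For distinct $j,k\in\mathcal N_i$, the cross term is $\mathbb E[(\zeta_i'\gamma_{jk})(\zeta_i'\gamma_{kj})]$, where $\gamma_{jk}=\mathbb E_j(\eta_jb_k)$. Now $\gamma_{jk}=0$ unless $k\in\mathcal N_j$, and $\gamma_{jk}\gamma_{jk}'\preceq\Sigma\,\mathbb E_jb_k^2$. The cross terms therefore total at most
$$\sum_j\sum_{k\in\mathcal N_j}\mathbb E\sum_{i\in\mathcal N_j}(\zeta_i'\gamma_{jk})^2\le\sum_j\sum_{k\in\mathcal N_j}\mathbb E(\Lambda_j\,\mathbb E_jb_k^2)\le d\sum_j\|\Lambda_j\|_2,$$
where $\Lambda_j$ is the largest eigenvalue of $(\zeta_i'\Sigma\zeta_l)_{i,l\in\mathcal N_j}$.

Since $|h_i|\le1$ and $|\Sigma^{1/2}\mathbb E_i(z_ih_i)|\le\lambda$,
$$\tfrac12\Lambda_j\le d\lambda^2+\max_{i\in\mathcal N_j}z_i'\Sigma z_i+\Big\{\sum_{i,l\in\mathcal N_j,\ i\ne l}(z_i'\Sigma z_l)^2\Big\}^{1/2}.$$
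The last term has second moment at most $d^2\operatorname{tr}\Sigma^4\le d^2\lambda^2$. The maximum is bounded in case (b). In case (a) it is at most $1+\{\sum_{i\in\mathcal N_j}(z_i'\Sigma z_i-1)^2\}^{1/2}$, whose $L^2$ norm is at most $1+C\lambda\sqrt d$. Thus $\|\Lambda_j\|_2\le C$. ∎

For a fixed number of components $(h_{ir},e_{ir})$ as in (2), and constants $c_{rs}=c_{sr}\in[0,1]$, define
$$\zeta_{ir}=z_ih_{ir}-\mathbb E_i(z_ih_{ir}),\qquad W_{ij}=\frac1N\sum_{r,s}c_{rs}(\zeta_{ir}'\zeta_{js})e_{ir}e_{js},$$
$$T=\sum_{\{i,j\}\in\mathcal F}W_{ij},\qquad V=\sum_{\{i,j\}\in\mathcal F}W_{ij}^2,\qquad\sigma^2=\mathbb E(V\mid\omega).\tag{A.5}$$

**Lemma 4 (Normal approximation).** *If all $|h_{ir}|,|e_{ir}|\le M$, there is a constant $C_M$ such that, almost surely, $\operatorname{Var}(V\mid\omega)\le C_Md^2/N$ and*
$$\sup_{|t|\le M}\big|\mathbb E(e^{\mathrm itT}\mid\omega)-e^{-t^2\sigma^2/2}\big|\le C_M\big(d\lambda+d/\sqrt N\big).$$

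*Proof.* Condition on $\omega$ throughout, and let $C$ depend on $M$. We bound each choice of components separately and omit the indices $r,s$, so different occurrences of $\zeta_i$ or $e_i$ may denote different components.

The family $\zeta/M$ is admissible, and (A.1) also holds with $\zeta$ in place of $z$. For the second bound in (A.1), note that $\zeta_i'\zeta_j=(I-\mathbb E_i)(I-\mathbb E_j)(h_ih_jz_i'z_j)$. Lemma 2 gives
$$\Big\|\sum_{\{k,l\}\in\mathcal E}W_{kl}\Big\|_2\le C|\mathcal E|^{1/2}/N\qquad\text{for every }\mathcal E\subset\mathcal F.\tag{A.6}$$

*Step 1: the variance of $V$.* Only pairs meeting $\mathcal O_k$ depend on $z_k$. By (A.1), $\|\sum_{j\ne i}(\zeta_i'\zeta_j)^2\|_2\le CN$. The part of $V$ formed by these pairs therefore has $L^2$ norm at most $Cd/N$, and so does the change in $V$ when $z_k$ is resampled. The Efron–Stein (1981) inequality gives $\operatorname{Var}V\le Cd^2/N$.

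*Step 2: a decomposition around one pair.* Fix $\{i,j\}\in\mathcal F$ and write $W=W_{ij}$. Split
$$T=T_0+T_1+T_2+W+H.$$
Here $T_0$ collects the pairs meeting neither $\mathcal O_i$ nor $\mathcal O_j$, $T_1$ those meeting only $\mathcal O_i$, and $T_2$ those meeting only $\mathcal O_j$. The term $H=H_0+H_1+H_2$ collects the pairs of $\mathcal F$ in $\mathcal N_i\times\mathcal N_j$, $\{i\}\times\mathcal N_j$ and $\mathcal N_i\times\{j\}$, respectively.

The variables $T_0,e_i,e_j$ are free of $(z_i,z_j)$. Also, $\chi_1=e^{\mathrm itT_1}$ is free of $z_j$, and $\chi_2=e^{\mathrm itT_2}$ is free of $z_i$. Put $p_1=(\mathbb E_i|\chi_1-1|^2)^{1/2}$ and $p_2=(\mathbb E_j|\chi_2-1|^2)^{1/2}$. Then $p_1,p_2\le2$, and by (A.6),
$$\|p_1\|_2+\|p_2\|_2\le C\sqrt{d/N}.\tag{A.7}$$
Taylor's formula for $e^{\mathrm it(W+H)}$ gives
$$We^{\mathrm itT}=\mathrm itW^2e^{\mathrm itT}+e^{\mathrm itT_0}W\chi_1\chi_2(1+\mathrm itH)+O(|W|^3+|W|H^2).\tag{A.8}$$

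*Step 3: the Taylor remainder.* By the Cauchy–Schwarz inequality, (A.1) and (A.2), $\mathbb E|W|^3\le CN^{-5/2}$.

The $e_k$ remain bounded neighbor functions when $(z_i,z_j)$ is held fixed. Lemma 2, applied to the other units, therefore gives $\mathbb E(H_0^2\mid z_i,z_j)\le Cd^2/N^2$. The triangle inequality gives $\mathbb E(H_1^2\mid z_i,z_j)\le Cd^2N^{-2}\zeta_i'\Sigma\zeta_i$, and likewise for $H_2$. Since $|W|\le C|\zeta_i'\zeta_j|/N$, (A.1) yields $\mathbb E|W|H^2\le Cd^2/N^3$.

*Step 4: the middle term of (A.8).* We show that
$$\big\|\mathbb E_i\mathbb E_j[W\chi_1\chi_2(1+\mathrm itH)]\big\|_1\le Cd\lambda/N^2.\tag{A.9}$$
First,
$$\mathbb E_i\mathbb E_j(W\chi_1\chi_2)=N^{-1}e_ie_j\,\mathbb E_i\{\zeta_i(\chi_1-1)\}'\,\mathbb E_j\{\zeta_j(\chi_2-1)\}.$$
Its modulus is at most $C\lambda p_1p_2/N$, and (A.7) gives the required bound.

Second, the pair $\{i,l\}$ of $H_1$ contributes a bounded multiple of
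$$N^{-2}\,\mathbb E_j(\chi_2e_l\zeta_j)'\,\mathbb E_i(\chi_1\zeta_i\zeta_i')\,\zeta_l.$$
The first vector has norm at most $C\sqrt\lambda$. By the Cauchy–Schwarz inequality under $\mathbb E_i$, the display has modulus at most $C\lambda N^{-2}(\zeta_l'\Sigma\zeta_l)^{1/2}$. Summing over at most $d$ values of $l$ gives the required bound. The term $H_2$ is symmetric.

Third, $H_0$ contributes a bounded multiple of
$$N^{-2}\sum_{k,l}(\zeta_k'\zeta_l)(\gamma_k+\delta_k)'(\tilde\gamma_l+\tilde\delta_l).$$
The sum is over $k\in\mathcal N_i$ and $l\in\mathcal N_j$ with $\{k,l\}\in\mathcal F$, and
$$\gamma_k=\mathbb E_i(\zeta_ie_k),\quad\delta_k=\mathbb E_i\{\zeta_ie_k(\chi_1-1)\},\quad\tilde\gamma_l=\mathbb E_j(\zeta_je_l),\quad\tilde\delta_l=\mathbb E_j\{\zeta_je_l(\chi_2-1)\}.$$
By (A.2), $|\gamma_k|,|\tilde\gamma_l|\le C\sqrt\lambda$, $|\delta_k|\le C\sqrt\lambda\,p_1$ and $|\tilde\delta_l|\le C\sqrt\lambda\,p_2$. Moreover, $\gamma_k$ and $\tilde\gamma_l$ are neighbor functions for $k$ and $l$. We bound the parts of the sum in turn.

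- By Lemma 2, the $\gamma\tilde\gamma$ part has $L^2$ norm at most $Cd\lambda$.
- For fixed $k$, each $\tilde\gamma_l$ in the sum is free of $(z_k,z_l)$, so (A.4) gives $\|\sum_l(\zeta_k'\zeta_l)\tilde\gamma_l\|_2\le C\sqrt{d\lambda}$. The $\delta\tilde\gamma$ part thus has $L^1$ norm at most $Cd\sqrt{\lambda d/N}\sqrt{d\lambda}\le Cd\lambda$. The $\gamma\tilde\delta$ part is symmetric.
- The $\delta\tilde\delta$ part is at most $C\lambda p_1p_2\Gamma$ in modulus, where $\Gamma=\sum_{k,l}|\zeta_k'\zeta_l|$. We have $\mathbb E\Gamma\le Cd^2$. Also $\operatorname{Var}\Gamma\le Cd^3$, because terms with disjoint indices are independent. Hence
$$\mathbb E(p_1p_2\Gamma)\le\|p_1\|_2\|p_2\|_2\,\mathbb E\Gamma+2\|p_1\|_2(\operatorname{Var}\Gamma)^{1/2}\le C\big(d^3/N+d^2/\sqrt N\big)\le Cd.$$

This proves (A.9).

*Step 5: conclusion.* Let $\psi(t)=\mathbb Ee^{\mathrm itT}$. Take expectations in (A.8), sum over $\mathcal F$, and use Steps 1, 3 and 4. For $|t|\le M$ this gives
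$$|\psi'(t)+t\sigma^2\psi(t)|\le C\big(d\lambda+d/\sqrt N\big).$$
The claim follows from
$$\psi(t)-e^{-t^2\sigma^2/2}=\int_0^te^{-(t^2-u^2)\sigma^2/2}\{\psi'(u)+u\sigma^2\psi(u)\}\,\mathrm du.\qquad∎$$

### A.1 Proof of Theorem 2

List the components of $A$ and $B$ together. Set $c_{rs}=1$ if one of $r,s$ comes from $A$ and the other from $B$, and $c_{rs}=0$ otherwise. We use the notation (A.5). In case (a), every $h=h(z_i,\omega)$ satisfies
$$\mathbb E_i(z_iz_i'h^2)\preceq C(\mathbb E_ih^4)^{1/2}\,\Sigma.\tag{A.10}$$
So in both cases $\zeta_{ir}$ is a constant multiple of an admissible family. Write
$$z_iA_i=\xi_i^A+\nu_i^A,\qquad\xi_i^A=\sum_r\zeta_{ir}e_{ir},\qquad\nu_i^A=\sum_r\mathbb E_i(z_ih_{ir})e_{ir},$$
where the sums are over the components of $A$, and likewise for $B$. Then $\|\nu_i^A\|_4\le C\sqrt\lambda$ and $\sum_i\mathbb E(\nu_i^A\mid\omega)=m(A)$.

*Step 1: the terms containing $\nu$.* Put $\ell=\sqrt{Nd\lambda}$, so that $\ell^2=o(N)$. Lemma 1(b) gives $\|\sum_i\nu_i^A-m(A)\|_4\le C\ell$, and likewise for $B$. Therefore
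$$\sum_{i\ne j}\nu_i^{A\prime}\nu_j^B=m(A)'m(B)+O_{\mathbb P}\big(\ell|m(A)|+\ell|m(B)|+\ell^2\big).$$

In $\sum_{i\ne j}\xi_i^{A\prime}\nu_j^B$, each term has $L^1$ norm at most $C\lambda$, so the linked pairs contribute $O_{\mathbb P}(\ell^2)$. For the other pairs, put
$$S_i=\frac1{|m(B)|+\ell}\sum_{j\notin\mathcal O_i}\nu_j^B.$$
This vector is free of $z_i$, and $\|S_i\|_4\le C$. Thus $F_i=\xi_i^{A\prime}S_i$ has $\mathbb E_iF_i=0$ and $\|F_i\|_2^2\le C\lambda$. Lemma 1(a), with $k=2d+2$, gives $\|\sum_iF_i\|_2\le C\ell$. Hence
$$\sum_{i\ne j}\xi_i^{A\prime}\nu_j^B=O_{\mathbb P}(\ell|m(B)|+\ell^2).$$
The same holds with $A$ and $B$ exchanged.

*Step 2: close pairs in $\sum_{i\ne j}\xi_i^{A\prime}\xi_j^B$.* Since $\sum_{i\ne j}|\mathcal N_i\cap\mathcal N_j|\le Nd^2$, Lemma 2 shows that the pairs at distance two contribute $O_{\mathbb P}(d\sqrt N)$. In case (b), Lemma 3 shows that the linked pairs contribute $O_{\mathbb P}(d\sqrt N+Nd\lambda)$.

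In case (a), split every factor $x\in\{h_{ir},e_{ir}\}$ into $x^{(0)}=x1\{|x|\le1\}$ and $x^{(k)}=x1\{2^{k-1}<|x|\le2^k\}$, $k\ge1$. With $\theta=(q-4)/4>1$, the $L^4$ norm of $x^{(k)}$ is at most $C2^{-\theta k}$; for $h_{ir}$ this holds conditionally on $\omega$. Assign level $k+l$ to the piece $(h^{(k)},e^{(l)})$.

For two pieces of levels $n_1\le n_2$, apply Lemma 3 with the first as $(h,a)$, and use (A.10) for the second. The roles can be chosen in this way because adjacency is symmetric. The resulting bound is $C2^{n_1-\theta n_2}(d\sqrt N+Nd\lambda)$. Since
$$\sum_{n_1\le n_2}(n_1+1)(n_2+1)2^{n_1-\theta n_2}<\infty,$$
the linked pairs again contribute $O_{\mathbb P}(d\sqrt N+Nd\lambda)=o_{\mathbb P}(N)$.

The remaining pairs sum to $NT$. This proves the expansion with $U^\circ=NT+o_{\mathbb P}(N)$. Lemma 2 gives $T=O_{\mathbb P}(1)$.

*Step 3: the normalizer.* Let $w_{ij}=z_i'z_j(A_iB_j+A_jB_i)$. Then $\|w_{ij}\|_2\le C$. This is immediate in case (b), and follows from $\|z_i'z_j\|_4,\|A_i\|_8,\|B_j\|_8\le C$ in case (a). In particular, $D(A,B)=O_{\mathbb P}(N)$.

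For $\{i,j\}\in\mathcal F$, every term of $w_{ij}-NW_{ij}$ contains a factor $\nu$ and has $L^2$ norm at most $C\lambda$. The triangle inequality for the Euclidean norm over pairs gives
$$\mathbb E\{D(A,B)/N-\sqrt V\}^2\le C(d^2/N+\lambda^2)\to0.$$

*Step 4: truncation.* Replace every factor $x\in\{h_{ir},e_{ir}\}$ by $x1\{|x|\le M\}$, and call the resulting quantities $T_M,V_M,\sigma_M$. In case (b) nothing changes for large $M$. In case (a) the discarded parts have $L^4$ norms at most $C/M$, conditionally on $\omega$ for $h_{ir}$. Lemma 2, (A.10) and the triangle inequality give
$$\|T-T_M\|_2+\|\sqrt V-\sqrt{V_M}\|_2+\|\sigma-\sigma_M\|_2\le C/M.$$

Let $M\to\infty$ so slowly that $C_M(d\lambda+d/\sqrt N)\to0$. By Lemma 4, $V_M-\sigma_M^2\xrightarrow{p}0$. With Step 3, this gives
$$D(A,B)/N=\sigma_M+o_{\mathbb P}(1)=\sigma+o_{\mathbb P}(1).\tag{A.11}$$
If $(A,B)$ is nondegenerate, the event $\{\sigma_M\ge c/2\}$ depends only on $\omega$ and has probability tending to one. On this event, apply Lemma 4 at the point $t/\sigma_M$. It follows that $T_M/\sigma_M\xrightarrow{d}\mathcal N(0,1)$, and hence that $U^\circ/D(A,B)\xrightarrow{d}\mathcal N(0,1)$. ∎

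### A.2 Proof of Theorem 1 and Corollary 1

Under $H_0$, $Y^*=\varepsilon$ is local with $h=1$, and $m(\varepsilon)=0$. Put $s_i=\mathbb E(\varepsilon_i^2\mid\omega)$. For $\{i,j\}\in\mathcal F$, the variables $z_i,z_j,\varepsilon_i,\varepsilon_j$ are independent given $\omega$. Therefore
$$\sigma^2=\frac4{N^2}\sum_{\{i,j\}\in\mathcal F}s_is_j=2\Big(\frac1N\sum_is_i\Big)^2+O_{\mathbb P}(d^2/N).$$
Lemma 1(b) gives $\varepsilon'\varepsilon-\sum_is_i=O_{\mathbb P}(\sqrt{Nd})$. By (A.11) and Assumption 3,
$$D(\varepsilon,\varepsilon)=\sqrt2\,\varepsilon'\varepsilon\,\{1+o_{\mathbb P}(1)\}.\tag{A.12}$$
Thus $(\varepsilon,\varepsilon)$ is nondegenerate, and Theorem 2 gives the limit of $J_N$.

In case (a), $u_i=|z_i|^2-\operatorname{tr}\Sigma$ has mean zero and variance at most $C$, and
$$Q_N=\frac{U(\varepsilon,\varepsilon)+\sum_i\varepsilon_i^2u_i}{\sqrt2\,\varepsilon'\varepsilon}-\frac{\sum_iu_i}{\sqrt2\,N}.$$
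Lemma 1(a) gives $\sum_i\varepsilon_i^2u_i=O_{\mathbb P}(\sqrt{Nd})$, so $Q_N=J_N+o_{\mathbb P}(1)$. Finally, $\hat\tau^2$ is a U-statistic with mean one and variance at most $C\,\mathbb E(z_1'z_2)^4/N\to0$. ∎

### A.3 Proof of Corollaries 2 and 3

For Corollary 2, $Y^*=\varepsilon+\Delta v+\Delta Z\pi$ is local, with $m(Y^*)=N\Delta\Sigma\pi$. The remainder in Theorem 2, divided by $N$, is $O_{\mathbb P}(\{d\lambda\,|m(Y^*)|^2/N\}^{1/2})$. Both limits follow. The triangle inequality over pairs gives $D(Y^*,Y^*)-D(\varepsilon,\varepsilon)=O_{\mathbb P}(N|\Delta|)$. With (A.12), this proves the last claim.

For Corollary 3, $A=Y-X\beta_N$ is local because $\beta_N$ is a bounded function of $\omega$. Also $m(A)'m(X)=0$. Theorem 2 and the rate conditions give
$$U(A,X)/D(A,X)\xrightarrow{d}\mathcal N(0,1),\qquad U(X,X)=|m(X)|^2\{1+o_{\mathbb P}(1)\}.$$
Hence $\hat\beta-\beta_N=U(A,X)/U(X,X)=o_{\mathbb P}(1)$. Finally,
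$$|D(Y-X\hat\beta,X)-D(A,X)|\le|\hat\beta-\beta_N|\,D(X,X)=o_{\mathbb P}(N).\qquad∎$$

### A.4 Proof of Theorem 3

(i) Draw labels $g(i)$ uniformly from $[L]$ and fair signs $\sigma_1,\dots,\sigma_L$, independently of each other and of $(Z,v)$. Link the units that share a label, and set
$$\varepsilon_i=\sigma_{g(i)}\prod_{j\ne i:\ g(j)=g(i)}t_j,\qquad y_i=x_i\beta_0+\varepsilon_i.$$
The error $\varepsilon_i$ is free of $z_i$. Given the labels, the law of the data therefore belongs to $\mathcal P_0(d)$ unless some group has more than $d+1$ members. Each group size $n$ is binomial with mean at most $d/2$, so
$$\mathbb P(n\ge d)\le2^{-d}\,\mathbb E2^n\le2^{-d}e^{d/2}\le e^{-d/6}.$$
The expectation of $\phi$ under this construction is thus at most the right side of the inequality in (i).

Now put $s_g=\sigma_g\prod_{j:g(j)=g}t_j$. These are independent fair signs, independent of $(Z,v)$ and of the labels. Moreover, $\varepsilon_i=s_{g(i)}t_i$. Given $(s_1,\dots,s_L)$, the variables $\kappa_i=s_{g(i)}$ are i.i.d. signs with mean $\delta=L^{-1}\sum_gs_g$, independent of $(Z,v)$. The law of the data is therefore exactly $\bar P$.

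(ii) Here $d\to\infty$, $L\to\infty$ and $Le^{-d/6}\to0$. Take any sequence $\delta_N$ with $\delta_N\sqrt{2N/d}\to u\in\mathbb R$. Under $P_{\delta_N}$, the vector $Y^*=(\kappa_it_i)_i$ is local for the empty graph, with $\omega=(\kappa,v)$. Since $|\Sigma\pi_0|^2=\lambda_{\max}(\Sigma)$,
$$|m(Y^*)|^2=\lambda_{\max}(\Sigma)\Big(\sum_i\kappa_i\Big)^2=\lambda_{\max}(\Sigma)\frac{Nd}2\{u^2+o_{\mathbb P}(1)\}.$$
Because $|Y_i^*|=1$, (A.12) with errors identically one gives $D(Y^*,Y^*)=\sqrt2N\tau\{1+o_{\mathbb P}(1)\}$. Theorem 2, with degree bound one, yields $J_N\xrightarrow{d}\mathcal N(bu^2/\sqrt8,1)$.

Under the mixing distribution, $\delta\sqrt{2N/d}\xrightarrow{d}G$. The extended continuous mapping theorem and bounded convergence give the stated limit. The claim about size then follows from (i). Finally, the limit tends to one as $b\to\infty$, and $\mathcal P_0(d)$ increases with $d$. This proves the last claim. ∎

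### A.5 Proof of Proposition 1

Fix $b>0$, and put $n=\lfloor b\sqrt N\rfloor$ and $L=\lfloor N/(2n)\rfloor$. Form $L$ groups, each consisting of a first and a second block of $n$ units. Link all units within a group; the degree is below $d$ for large $N$. Each leftover unit forms its own block.

Let $w_g$ be the sum of the $z_j$ over the first block of group $g$. Put $t_i=\operatorname{sign}(z_i'w_g)$ in the second block of that group, and $t_i=1$ outside the second blocks. For $i$ in a block $I$, set
$$\varepsilon_i=\sigma_I\prod_{j\in I\setminus\{i\}}t_j,$$
where the $\sigma_I$ are independent fair signs. Assumption 3 holds. As in Section A.4, $\varepsilon_i=s_It_i$, where the $s_I$ are independent fair signs, independent of $Z$. With $S_I=\sum_{i\in I}t_iz_i$,
$$U(\varepsilon,\varepsilon)=\sum_{I\ne J}s_Is_JS_I'S_J+\sum_I\sum_{i,j\in I,\ i\ne j}t_it_jz_i'z_j,\qquad D(\varepsilon,\varepsilon)=N\sqrt{2K}\{1+o_{\mathbb P}(1)\}.$$

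For the two blocks of group $g$, $S_I'S_J=\sum_i|z_i'w_g|$, where the sum is over the second block. Divided by $n^{3/2}\sqrt K$, this converges in $L^2$ to $\mathbb E|G|$. By the Lindeberg theorem, the contribution of these $L$ independent symmetric terms to $J_N$ converges to $\mathcal N(0,b^2(\mathbb E|G|)^2)$.

For any other two blocks, $S_I$ and $S_J$ are independent and rotation invariant, and $\mathbb E|S_I|^2\le|I|K+|I|^2\le2|I|K$. Hence $\mathbb E(S_I'S_J)^2\le4|I||J|K$. The signs make terms with different unordered pairs $\{I,J\}$ uncorrelated, so these terms have total variance at most $8N^2K$.

Within a second block, split $t_iz_i$ into its component along $w_g$ and its orthogonal component, which is conditionally standard Gaussian. The first components contribute $O_{\mathbb P}(Ln^2)$ to the within-block sums. The orthogonal components and the first blocks contribute $O_{\mathbb P}(n\sqrt{LK})$. Both are $o_{\mathbb P}(N\sqrt K)$, since $K/N\to\infty$.

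Thus $J_N$ is the sum of an asymptotically $\mathcal N(0,b^2(\mathbb E|G|)^2)$ term, a term with second moment at most four, and an $o_{\mathbb P}(1)$ term. Letting $N\to\infty$ and then $b\to\infty$ proves the claim. ∎
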